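# A Sharp Phase Transition for Multi-scale Low Rank Decomposition with Large Random Blocks of Small Relative Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-scale low rank decomposition separates a matrix into block-wise low rank components by minimizing a weighted sum of block nuclear norms. Ong and Lustig recommended weights that need no tuning and left their noiseless analysis open. We locate the phase transition of this program for $M\times N$ matrices with uniformly random block singular vectors. The partitions are dyadic, the blocks have bounded aspect ratio and sides at least $\exp((\log\log MN)^3)$, and each rank is a small fraction of its block side. With Gaussian measurements, the threshold is $\sum_b 2r_b(m_b+n_b+\sqrt{m_bn_b})$, summed over all $m_b\times n_b$ blocks of rank $r_b$, provided this number is at least $MN/\log MN$. Above the threshold, the recommended weights recover every component exactly. Below it, all positive weights fail, even weights chosen with knowledge of the components. The relative gap between the two statements vanishes with the largest relative rank. In particular, for a fully observed matrix with square blocks at many scales, the transition occurs when the parameters number one third of the entries.

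## I. Introduction

Correlations in a data matrix are often confined to blocks, and these blocks come in many sizes. Ong and Lustig [1] modeled such a matrix as a sum of components, each of low rank on the blocks of one partition. Their convex program extends low rank + sparse decomposition [2], [3], and the model has since been used for large dynamic MRI reconstructions [4].

The method needs one regularization parameter per scale. The choice recommended in [1] is essentially $\sqrt m+\sqrt n$ for $m\times n$ blocks. It worked well in their experiments, but their exact recovery theorem does not explain why. This raises two questions. How much multi-scale structure can the program separate? Could other parameters separate more?

We answer both questions for large blocks with bounded aspect ratio, random singular vectors and small relative rank. There is an explicit threshold, the recommended parameters reach it, and no parameters go past it. The components are added directly, without random rotations. Consecutive block sizes may differ by only a factor of two, and the number of scales may grow logarithmically. Our recovery theorem does not cover the finest scales, including the $1\times1$ sparse scale.

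The main difficulty is that neighboring scales are coherent. A block leaves a spike in the dual certificate of its parent and of its children, and these spikes are of the same order as the allowed spectral norm. We construct the certificate as a series indexed by paths and compute the joint effect of all spikes. With the weights $\sqrt m+\sqrt n$, they stay below the limit for as long as the bulk of the spectrum does.

### Related work

The exact recovery theorem of [1] requires the two coherence parameters of any pair of scales to have product below $1/4$. For two nonzero scales whose block sides differ by a factor of two, these parameters are at least $1$ and $2^{-1/2}$, so that theorem does not apply. Li et al. [5] give an incoherence condition of a similar kind for general reshapings. Weights based on Gaussian complexity go back to Wright et al. [6] and Foygel and Mackey [7].

The closest work is that of McCoy and Tropp [8], building on Amelunxen et al. [9]. They place the transition of convex demixing at the sum of the statistical dimensions of the components. They assume that each component is rotated by an independent random orthogonal map of the whole matrix space, and their program is given the norm of each true component. Fan et al. [10] prove error bounds in the same rotation model and treat multi-scale decomposition numerically.

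For a single low rank matrix and Gaussian measurements, the threshold is known [9], [11], [12]. It is approximately $2r(m+n+\sqrt{mn})$ at small relative rank. Our threshold is the sum of these numbers. Thus, in our regime, the prediction of [8] is correct without rotations and with fixed weights. We know of no earlier result that locates the transition for the direct multi-scale sum.

The proofs use Voiculescu's Fock space model [13] and a norm bound of Haagerup–Buchholz type [14], [15]. Appendix C proves the comparison with Gaussian matrices that we need. Its ideas have close precedents. Bandeira et al. [16] bound random matrices through operators on Fock spaces. Shlyakhtenko [17] uses matrices of creation operators that asymptotically satisfy the Cuntz relations. Flattening bounds for matrix chaos appear in [18].

## II. Multi-scale Modeling and Convex Formulation

Let $M,N$ and the block sizes $m_1<\dots<m_L\le M$ and $n_1<\dots<n_L\le N$ be powers of two. Let $P_i$ be the grid partition of an $M\times N$ matrix into $m_i\times n_i$ blocks $b=I_b\times J_b$. We write $X_b$ for the restriction of $X$ to $b$, padded with zeros when convenient. Quantities attached to a scale are also indexed by its blocks, as in $m_b$. Put
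$$\|X\|_{(i)}=\sum_{b\in P_i}\|X_b\|_{\rm nuc}.$$

The data matrix is real and has the form
$$Y=\sum_{i=1}^L X_i,\qquad (X_i)_b=U_b\Gamma_bV_b^\top\quad(b\in P_i).$$
The matrices $U_b,V_b$ have $r_i$ orthonormal columns, and they are independent and uniformly distributed. The positive diagonal matrices $\Gamma_b$ are arbitrary.

We observe $\Phi(Y)$, where $\Phi$ consists of $s\le MN$ independent standard Gaussian linear measurements. When $s=MN$, the map $\Phi$ is invertible, which is the setting of [1]. The convex program is
$$\underset{X_1',\dots,X_L'}{\text{minimize}}\ \sum_i w_i\|X'_i\|_{(i)}\quad\text{subject to}\quad \Phi\Big(\sum_iX_i'\Big)=\Phi(Y).\tag{1}$$

## III. Theoretical Analysis of the Phase Transition

### A. Tangent spaces and certificates

Let $T_b=\{U_bA+A'V_b^\top\}$ and $E_b=U_bV_b^\top$. The derivative of $\|\cdot\|_{(i)}$ at $X_i$ in the direction $\Delta$ is
$$\partial_i(\Delta)=\sum_{b\in P_i}\Big(\langle E_b,\Delta_b\rangle+\|\mathcal P_{T_b^\perp}\Delta_b\|_{\rm nuc}\Big).$$
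A *certificate* is a matrix $Q$ such that, for every block of every scale,
$$\mathcal P_{T_b}Q_b=w_bE_b,\qquad \|Q_b-w_bE_b\|<w_b.\tag{2}$$
Here $\|\cdot\|$ is the operator norm. A certificate gives
$$\sum_iw_i\partial_i(\Delta_i)\ge\Big\langle Q,\sum_i\Delta_i\Big\rangle.\tag{3}$$
The inequality is strict unless $(\Delta_i)_b\in T_b$ for all $i$ and all $b\in P_i$.

### B. The threshold

Define
$$\lambda_i=\sqrt{m_i}+\sqrt{n_i},\qquad d_i=\frac{r_i(m_i+n_i)}{m_in_i},\qquad e_i=\frac{r_i\lambda_i^2}{m_in_i}.$$
Let $d=\sum_i d_i$, $e=\sum_i e_i$ and $\Psi=d+e$, so that
$$\Psi MN=\sum_b2r_b\big(m_b+n_b+\sqrt{m_bn_b}\big).$$
At small relative rank, $d$ is approximately the number of parameters per entry. For square blocks, $\Psi=3d$.

A heuristic explains $\Psi$. Suppose a certificate resembles Gaussian noise of variance $\sigma^2$. Inserting the matrices $\lambda_bE_b$ costs energy $e$ per entry. Cancelling what the other blocks put into each $T_b$ costs $d\sigma^2$. Hence $\sigma^2=e+d\sigma^2$. A block of such noise has norm about $\sigma\lambda_b$, so we need $\sigma<1$, which means $\Psi<1$.

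### C. Main results

Write $\Lambda=\log MN$. We consider sequences of problems with $MN\to\infty$ and
$$n_i\le m_i\le Kn_i,\qquad n_1\ge e^{(\log\Lambda)^3},\qquad r_i\le\delta n_i,\qquad \Psi\ge1/\Lambda.\tag{4}$$
For every $K\ge1$ and $\epsilon\in(0,1)$, there is $\delta>0$ for which the following three statements hold under (4). The constant $\delta$ does not depend on the number of scales.

**Theorem III.1.** *Let the weights be deterministic, with $\max_i|w_i/\lambda_i-1|\to0$. If $s\ge(1+\epsilon)\Psi MN$, then with probability tending to one, $(X_i)$ is the unique minimizer of (1).*

**Theorem III.2.** *If $s\le(1-\epsilon)\Psi MN$, then with probability tending to one there is a feasible $(X_i')$ such that $\|X'_i\|_{(i)}\le\|X_i\|_{(i)}$ for all $i$, with at least one strict inequality. Hence $(X_i)$ is not a minimizer of (1) for any positive weights.*

**Proposition III.3.** *If $d\le1-\epsilon$, then with probability tending to one,*
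$$\Big\|\sum_bA_b\Big\|_{\rm fro}^2\ge c_0\sum_b\|A_b\|^2_{\rm fro}\qquad\text{for all }A_b\in T_b,$$
*where $c_0>0$ depends only on $K$ and $\epsilon$.*

Appendices A–C develop the tools. Appendix D proves Proposition III.3 and Theorem III.1, and Appendix E proves Theorem III.2.

## IV. Consequences for Choosing Regularization Parameters

The parameters recommended in [1] are
$$w_i=\lambda_i+\sqrt{\log\big(MN/\max(m_i,n_i)\big)}.$$
Under (4), the last term is uniformly $o(\lambda_i)$. These parameters therefore reach the threshold, and tuning cannot improve it beyond the factors $1\pm\epsilon$. Taking $s=MN$ gives the following statement.

**Corollary IV.1.** *Suppose $Y$ is fully observed, the blocks are square, and (4) holds with $\delta=\delta(\epsilon)$ small enough. With probability tending to one:*

1. *If $\sum_ir_i/n_i\le(1-\epsilon)/6$, the recommended parameters give exact decomposition.*
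2. *If $\sum_ir_i/n_i\ge(1+\epsilon)/6$, no positive parameters do.*

Here $d=2\sum_ir_i/n_i$, so the transition is at $d=1/3$. Reaching it under (4) takes many scales. By Proposition III.3, the map that adds the components has injective differential up to $d=1-\epsilon$. The true decomposition is therefore locally unique, among those with the same ranks, over a range about three times as large as the range where the convex program finds it.

## V. Discussion

Under (4), the cost of separating random multi-scale components is additive over the blocks, and the tuning-free weights attain it.

The results are asymptotic, and we have not estimated $\delta$. They do not cover one-sided partitions, missing entries, or a scale whose relative rank is not small. For square dyadic partitions, the recovery theorem leaves out the finest $O((\log\log MN)^3)$ scales. The failure theorem remains true when further components of any kind are added to the model and the program, because the competing decomposition can leave them unchanged. Including a sparse scale in the recovery theorem is a natural next step.

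## Appendix A. Reductions and Path Calculus

We may assume $\epsilon\le0.01$. Constants $C$ depend only on $K$ and $\epsilon$. We write $o_\delta(1)$ for quantities that vanish uniformly when $MN\to\infty$ and then $\delta\to0$.

### A. Reductions

Adding singular triplets to a block enlarges its tangent space and shrinks its subdifferential, so it can only lower $\partial_i$. Both theorems will be proved through the signs of these derivatives. We may therefore raise ranks for Theorem III.1 and Proposition III.3. For Theorem III.2, we may lower ranks and discard scales.

Let $k$ be a power of two within a factor two of $\exp((\log\Lambda)^3/3)$. Round the ranks in the permitted direction, discarding very small ones for Theorem III.2, so that
$$k\mid r_j,\qquad \Lambda^{-3}\le\rho_j:=r_j/n_j\le\delta.$$
This at most doubles $\delta$. Since $L=O(\Lambda)$, it changes $\Psi$ by $O(\Lambda^{-2})=o(\Psi)$.

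For the two theorems, choose a number $\psi\le 1$ as follows.

- For Theorem III.1, take $\psi=(1+\epsilon/2)\Psi$.
- For Theorem III.2 with $\Psi<1+\epsilon/2$, take $\psi=(1-3\epsilon/4)\Psi$.
- Otherwise, discard scales until $1+\epsilon/4\le\Psi\le1+\epsilon/2$, and take $\psi=1$. This is possible because each scale contributes at most $6\delta$.

Define $\sigma>0$ and $c\ge 0$ by
$$\sigma^2=\frac e{\psi-d},\qquad c^2=\sigma^2(1-\psi).\tag{5}$$
Since $d\le e$, we have $d\le0.51$, $\frac12\le\sigma\le2$ and $|\sigma-1|\ge1/C$. In the first case $\sigma<1$, and in the other two $\sigma>1$. In the second case $c\ge1/C$.

Put $d^{\rm L}=\sum_jr_j/m_j$ and $d^{\rm R}=\sum_jr_j/n_j$. Then $4d^{\rm L}+2d^{\rm R}\le\Psi$, and Cauchy–Schwarz gives
$$\sqrt{d^{\rm L}}+\sqrt{d^{\rm R}}\le\sqrt{3\Psi/4}\le0.9.\tag{6}$$

Group rows, columns and rank indices into *tiles* of $k$ indices. **From now on, $M,N,m_j,n_j,r_j$ count tiles.** We divide all weights by $\sqrt k$ accordingly. The numbers $\Lambda,\rho_j,d_j,e_j$ keep their values.

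### B. Paths and Wick operators

Form a graph whose vertices are the row tiles $x$, the column tiles $y$, and $r_b$ rank tiles $\kappa$ for each block $b$. Join every row tile to every column tile. Join each rank tile of $b$ to all tiles of $I_b$ and $J_b$.

We attach to the directed edges objects $g_{pp'}=g_{p'p}^*$ in two ways.

- In the *Gaussian model*, they are $k\times k$ matrices with independent $N(0,1/k)$ entries, independent over undirected edges.
- In the *operator model*, $g_{pp'}=\ell_{pp'}+\ell_{p'p}^*$, where the $\ell_{pp'}$ are any isometries with mutually orthogonal ranges.

In either model, set
$$G_b=m_b^{-1/2}(g_{x\kappa}),\qquad H_b=n_b^{-1/2}(g_{y\kappa}),\qquad Z=(g_{xy}).$$
In the Gaussian model, $U_b=G_b(G_b^\top G_b)^{-1/2}$ and $V_b=H_b(H_b^\top H_b)^{-1/2}$ have the required law.

In the operator model, $G_b=u_b+\tilde u_b^*$, where $u_b=m_b^{-1/2}(\ell_{x\kappa})$ and $\tilde u_b=m_b^{-1/2}(\ell_{\kappa x})$. Writing $1_I$ for the projection onto the tiles in $I$, we have
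$$u_a^*1_Iu_b=\mathbb 1_{a=b}\frac{|I\cap I_b|}{m_b},\qquad \tilde u_b^*\tilde u_b=\frac{r_b}{m_b}1_{I_b}.\tag{7}$$
Likewise $H_b=v_b+\tilde v_b^*$. The *mirror* of a statement is obtained by exchanging the roles of rows and columns.

A *kernel* $f$ is a real function on paths $\gamma=(p_0,\dots,p_D)$, where vertices may repeat. Let $f_D$ be its part of length $D$, and let $|f|$ be its $\ell^2$ norm. With $\ell_\gamma=\ell_{p_0p_1}\cdots\ell_{p_{D-1}p_D}$, define
$$W_t(f_D)=\sum_\gamma f_D(\gamma)\,\mathbf e_{p_0}\mathbf e_{p_D}^\top\otimes\ell_{(p_0,\dots,p_t)}\ell^*_{(p_D,\dots,p_t)},\qquad W(f)=\sum_D\sum_{t=0}^DW_t(f_D).$$
For a single path, omitting matrix units, the isometry relations give the product rule
$$g_{pp_0}W(p_0,\dots,p_D)=W(p,p_0,\dots,p_D)+\mathbb 1_{p=p_1}W(p_1,\dots,p_D).\tag{8}$$
Its mirror also holds. Thus every polynomial in the $G_b,H_b,Z$, their adjoints and the tile projections has a kernel.

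The *cut matrix* at position $t$ and vertex $p$ lists the values of $f_D$ on paths with $p_t=p$. Its rows and columns are indexed by the two halves of the path. Products $\ell_\gamma$ of equal length have orthogonal ranges, so $\|W_t(f_D)\|$ is the largest norm of a cut matrix at position $t$. Therefore
$$\|W_t(f_D)\|\le h(f_D),\qquad h(f)^2:=\max_{D,t,p}\sum_{\gamma:\,p_t=p}f_D(\gamma)^2.\tag{9}$$

One choice of isometries is the creation operators on full Fock space, with vacuum $\Omega$. There we identify a path with the unit vector $\mathbf e_{p_0}\otimes\ell_\gamma\Omega$. The operator $W(f)$ maps the trivial path $p$ to the part of $f$ ending at $p$. The vacuum state is a trace on polynomials in the $g_{pp'}$ [13].

### C. Symmetry

A *bridge* is a segment $(x,y)$ or $(x,\kappa,y)$, or its reverse. A *crossing kernel* is supported on paths from a row tile to a column tile that have exactly one bridge.

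For kernels from rows to columns, put $\|f\|=|f|/\sqrt{MN}$, with the corresponding inner product. Let $f|_a$ be the part going from $I_a$ to $J_a$. Let $\chi_j$ restrict to paths that visit a rank tile of scale $j$, and define
$$[f]=\sum_D1.01^D\Big(\|f_D\|+0.01\max_j\rho_j^{-1/2}\|\chi_jf_D\|\Big).$$

Consider permutations of the row tiles and of the column tiles that preserve all the partitions, together with arbitrary bijections between the rank tiles of corresponding blocks. A kernel fixed by all of them is *invariant*. For such a kernel, the paths of length $D$ between any given row tile and column tile have squared mass $\|f_D\|^2$.

**Lemma A.1.** *For an invariant crossing kernel $f$ and any block $a$,*
$$h(f_D|_a)\le C\,1.01^{-D}[f]\sqrt{m_a}.$$
*In particular, $\|W(f)_a\|\le C[f]\lambda_a$.*

*Proof.* The squared mass of $f_D|_a$ is $m_an_a\|f_D\|^2$. Under the stabilizer of $a$, each row or column tile has an orbit of size at least $n_a$. Fixing such a tile at a given position leaves mass at most $m_a\|f_D\|^2$.

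A rank tile of scale $j$ has an orbit of size at least $r_j\max(1,m_an_a/(m_jn_j))$. Fixing it leaves mass at most
$$\|\chi_jf_D\|^2\,\frac{\min(m_an_a,m_jn_j)}{r_j}\le \frac{m_a\|\chi_jf_D\|^2}{\rho_j}.$$
The last assertion follows from (9). ∎

### D. Left and right constraints

On a tensor product of two operator models, with a row index in the first factor and a column index in the second, define
$$\mathsf L_b=u_bu_b^*\otimes1_{J_b},\quad B^{\rm L}_b=u_b\tilde u_b\otimes1_{J_b},\quad \mathsf R_b=1_{I_b}\otimes v_bv_b^*,\quad B_b^{\rm R}=1_{I_b}\otimes v_b\tilde v_b.$$
Put $B_b=B_b^{\rm L}+B_b^{\rm R}$. A subscript $j$ denotes the sum over $P_j$, and no subscript denotes the sum over all blocks.

Cutting a path in the middle of its bridge identifies crossing kernels with a reducing subspace for these operators in the Fock model. Concretely, $\mathsf L_b$ keeps the paths whose second vertex is a rank tile of $b$ and which end in $J_b$, and it averages over the first vertex. Also,
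$$(B_b^{\rm L}f)(x,\kappa,x',\dots,y)=f(x',\dots,y)/m_b$$
when $\kappa$ belongs to $b$ and $y\in J_b$. By (8),
$$(\mathsf L_b+B_b^{\rm L})f=0\quad\Longrightarrow\quad G_b^*W(f)1_{J_b}=0,\tag{10}$$
and the mirror holds.

Let $\pi_a$ project, in the first factor, onto the ranges of $\mathbf e_x\otimes\ell_{x\kappa}$ with $\kappa$ in $a$. Let $\pi'_a$ be its mirror.

**Lemma A.2.** *Assume $d\le1$.*

1. *The operators $\mathsf L,\mathsf R$ are projections, $\mathsf C=\sum_b\mathsf L_b\mathsf R_b$ projects onto the intersection of their ranges, and $\|\mathsf{LR}-\mathsf C\|\le2^{-1/2}$. Hence the pseudoinverse $\mathsf S=(\mathsf L+\mathsf R)^+$ has norm at most $4$.*
2. *We have $\|B_j\|\le2\sqrt{\rho_j}$ and $\|\mathsf RB_j^{\rm L}f\|^2\le\rho_j\sum_l2^{-|j-l|}\|\pi'_lf\|^2$, together with the mirror bound.*
3. *We have $\|\mathsf RB^{\rm L}\|,\|\mathsf LB^{\rm R}\|\le\sqrt{3\delta}$ and $\|B^*B-d\|\le C\sqrt\delta$.*

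*Proof.* The $\pi_a$ and $\pi_b'$ commute with $\mathsf L$ and $\mathsf R$. They split $\mathsf{LR}$ into the direct sum of the operators $\mathsf L_a\mathsf R_b$. For $a\in P_j$ and $b\in P_l$, (7) gives
$$\|\mathsf L_a\mathsf R_b\|^2=\frac{|I_a\cap I_b|\,|J_a\cap J_b|}{m_an_b}\le2^{-|j-l|}.\tag{11}$$
This vanishes for distinct blocks of one scale, and $\mathsf L_a$ commutes with $\mathsf R_a$. Part 1 follows.

Next, $(B_a^{\rm L})^*B_b^{\rm L}=\mathbb 1_{a=b}(r_a/m_a)1_{I_a}\otimes1_{J_a}$. The vectors $\mathsf R_b\mathsf L_aB_a^{\rm L}\pi_b'f$ are mutually orthogonal and sum to $\mathsf RB^{\rm L}f$. With (11), this proves part 2 and the first bounds in part 3. Finally, $(B^{\rm L})^*B^{\rm L}=d^{\rm L}$, $(B^{\rm R})^*B^{\rm R}=d^{\rm R}$, and $(B^{\rm R})^*B^{\rm L}=(B^{\rm R})^*\mathsf RB^{\rm L}$. ∎

## Appendix B. A Certificate in the Operator Model

### A. Solving the linear constraints

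Let $D_0=\lceil2000\log\Lambda\rceil$, and let $\varphi$ be the Taylor polynomial of $t^{-1/2}$ at $1$ of degree $D_0$. Put
$$\tilde U_b=G_b\varphi(G_b^*G_b),\qquad\tilde V_b=H_b\varphi(H_b^*H_b),\qquad\tilde E_b=\tilde U_b\tilde V_b^*.$$
Let $\zeta$, $z_b^0$ and $z_b$ be the kernels of $Z$, $\lambda_bG_bH_b^*$ and $w_b\tilde E_b$. We assume $|w_b/\lambda_b-1|\le\sqrt\delta$ and write $z^0=\sum_bz_b^0$.

By (8), the value of $z_b$ on a crossing path inside $b$ with bridge $(x,\kappa,y)$ depends only on the lengths before and after the bridge. Hence $\mathsf L_bz_b=\mathsf R_bz_b=z_b$.

Define two kernels recursively in the length:
$$q^0=c\zeta+z^0-Bq^0,\qquad q=c\zeta+\sum_bz_b-\mathsf S\sum_bB_b(q-z_b).\tag{12}$$
Both are invariant crossing kernels. Their values depend on each rank tile of a path only through its block.

**Lemma B.1.** *For every $b$,*
$$(\mathsf L_b+B_b^{\rm L})(q-z_b)=(\mathsf R_b+B_b^{\rm R})(q-z_b)=0.\tag{13}$$
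*Moreover, $[q^0]\le C$, $[q-q^0]\le C\sqrt\delta$, $\|q-q^0\|\le C\sqrt{\delta\Psi}$, and*
$$\|q^0-c\zeta\|^2=(1+O(\sqrt\delta))\,\sigma^2\psi.\tag{14}$$

*Proof.* We prove (13) by induction on the length $D$. Set
$$f=\sum_bB_b^{\rm L}(q-z_b)_{D-2},\qquad f'=\sum_bB_b^{\rm R}(q-z_b)_{D-2}.$$
The left and right operators of one block commute. The induction hypothesis therefore gives
$$\mathsf Cf=\mathsf Cf'=-\sum_bB_b^{\rm L}B_b^{\rm R}(q-z_b)_{D-4}.$$
For $\xi=\mathsf S(f+f')$, the vector $\mathsf L\xi-f=f'-\mathsf R\xi$ lies in the range of $\mathsf C$. Applying $\mathsf C$ to both expressions shows that it equals its own negative. Thus $\mathsf L\xi=f$ and $\mathsf R\xi=f'$. Since $\mathsf L\zeta=\mathsf R\zeta=0$, this is (13) at length $D$.

For the estimates, note that $\|B\|\le3/4$ and $\chi_jB=B\chi_j+B_j(1-\chi_j)$. It follows that $[Bf]\le0.8[f]$. Also,
$$B_j':=\mathsf SB_j-B_j=-\mathsf S(\mathsf RB_j^{\rm L}+\mathsf LB_j^{\rm R}).$$
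Since $\chi_j$ commutes with $\mathsf L,\mathsf R,\mathsf S$, we have $\chi_jB'=B'\chi_j+B'_j(1-\chi_j)$. Lemma A.2 and $\pi_l,\pi'_l\le\chi_l$ now give $\|B'\|\le C\sqrt\delta$, $[B'f]\le C\sqrt\delta[f]$ and $B'\zeta=0$. Consequently $1+B$ and $1+\mathsf SB$ have bounded inverses in both norms. As $\|\chi_jz^0\|^2=e_j\le4\rho_j$, we get $[q^0]\le C$.

The terms of the Neumann series for $q^0$ have different lengths. Using $\|z^0\|^2=e$, $\|B\zeta\|^2=d$ and Lemma A.2,
$$\|q^0-c\zeta\|^2=\sum_{t\ge0}\big(\|B^tz^0\|^2+c^2\|B^{t+1}\zeta\|^2\big)=(1+O(\sqrt\delta))\frac{e+c^2d}{1-d}.$$
By (5), this is (14).

By (7), $G_b^*G_b-1$ and $H_b^*H_b-1$ have norm $O(\sqrt\delta)$. Only Taylor terms of total order at least $t$ contribute to length $2t+2$ in $z_b$. By the trace property, the kernel of $G_bAH_b^*$ has $\ell^2$ norm at most $C\sqrt{r_b}\|A\|$. Therefore
$$\Big\|\sum_{b\in P_j}(z_b-z_b^0)_{2t+2}\Big\|\le(C\sqrt\delta)^{\max(t,1)}\sqrt{\rho_j}.$$
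Now subtract the two recursions:
$$(1+\mathsf SB)(q-q^0)=\sum_b(z_b-z_b^0)+\mathsf S\sum_bB_bz_b-B'(q^0-c\zeta).$$
In each sum, different blocks contribute orthogonal kernels, and $\sum_j\rho_j\le\Psi$. Each of the three terms is thus $O(\sqrt\delta)$ in $[\cdot]$ and $O(\sqrt{\delta\Psi})$ in $\|\cdot\|$. ∎

The kernel $q^0-c\zeta$ is orthogonal to $\zeta$. Hence (5) and (14) imply
$$\|q^0\|^2=\sigma^2+O(\sqrt\delta),\quad \langle\zeta,\zeta-c\sigma^{-2}q^0\rangle=\psi,\quad \|\zeta-c\sigma^{-2}q^0\|^2=(1+O(\sqrt\delta))\psi.\tag{15}$$

### B. The spectral norm on a block

Let $\alpha_D=W_D(q^0_D)$, $\alpha=\sum_D\alpha_D$ and $\beta^*=\sum_DW_0(q_D^0)$. Invariance gives $\alpha_D^*1_I\alpha_D=|I|\,\|q^0_D\|^2$. Thus
$$\|1_I\alpha\|\le C\sqrt{|I|},\qquad\|1_J\beta\|\le C\sqrt{|J|}.\tag{16}$$
The spike left by a block $b$ is
$$\Sigma_b=\lambda_bu_bv_b^*-u_bu_b^*\beta^*1_{J_b}-1_{I_b}\alpha v_bv_b^*.$$
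Given $R\ge1$, write $b\sim a$ if $b$ meets $a$ and $1/R\le m_b/m_a\le R$.

**Lemma B.2.** *For every block $a$, in operator norm,*
$$W(q^0)_a=\Big(\alpha+\beta^*+\sum_{b\sim a}\Sigma_b\Big)_a+O\big((\sqrt\delta+R^{-1/2})\lambda_a\big).\tag{17}$$
*For $I\subseteq I_a$ and any block $b$,*
$$1_{J_a}\alpha^*1_I\alpha1_{J_a}=\sigma^2|I|1_{J_a}+O(\sqrt\delta\,m_a),\qquad\|u_b^*1_I\alpha\|\le C\sqrt{\delta m_a}.\tag{18}$$
*The mirror of (18) holds for $\beta$ and $v_b$.*

*Proof.* Define
$$\mathcal T_l^{\rm L}A=\sum_{b\in P_l}u_b\tilde u_bA1_{J_b},\qquad\mathcal T_l^{\rm R}A=\sum_{b\in P_l}1_{I_b}A\tilde v_b^*v_b^*.$$
Let $\mathcal T=\mathcal T^{\rm L}+\mathcal T^{\rm R}$ and $\Xi_j=\mathcal T_j^{\rm L}\beta^*+\mathcal T_j^{\rm R}\alpha$.

Write $W(q^0)=\alpha+\mu+\beta^*$, so that $\mu$ collects the interior cuts. The interior cuts of $B_b^{\rm L}q^0$ sum to
$$(u_bu_b^*\beta^*+u_b\tilde u_b\beta^*+u_b\tilde u_b\mu)1_{J_b}.$$
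The only interior cut of $z_b^0$ is $\lambda_bu_bv_b^*$. Hence (12) gives $\mu=\sum_j(\Sigma_j-\Xi_j)-\mathcal T\mu$. Length by length,
$$\mu=\sum_j\sum_{t\ge0}(-\mathcal T)^t(\Sigma_j-\Xi_j).\tag{19}$$

To bound this series, define for dyadic intervals $I,J$
$$\omega_j(I,J)^2=m_j\min(1,|I|/m_j)\min(1,|J|/n_j),\qquad\|A\|_{\omega_j}=\max_{I,J}\frac{\|1_IA1_J\|}{\omega_j(I,J)}.$$
By (7), any operators $A_b$ satisfy
$$\Big\|\sum_b1_Iu_bA_b\Big\|^2=\Big\|\sum_b\frac{|I\cap I_b|}{m_b}A_b^*A_b\Big\|.$$
This identity, its mirror and (16) give $\|\Sigma_j\|_{\omega_j}\le C$ and $\|\Xi_j\|_{\omega_j}\le C\sqrt{\rho_j}$. The identity also gives
$$\|1_I(\mathcal T^{\rm L}A)1_J\|^2\le\sum_l\frac{r_l}{m_l}\min\Big(1,\frac{|I|}{m_l}\Big)\max_{I',J'}\|1_{I'}A1_{J'}\|^2.\tag{20}$$
Here $I',J'$ are dyadic, with $|I'|=\max(|I|,m_l)$ and $|J'|=\min(|J|,n_l)$.

We always have $\min(1,|I|/m_l)\,\omega_j(I',J')^2\le\omega_j(I,J)^2$. By (20), its mirror and (6), $\mathcal T$ contracts each $\|\cdot\|_{\omega_j}$ by the factor $0.9$.

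When $I\times J=a\in P_i$, we have the stronger bound
$$\min(1,|I|/m_l)\,\omega_j(I',J')^2\le m_i\,2^{\min(i,j,l)-\max(i,j,l)}.$$
Summing over $l$ yields
$$\|(\mathcal TA)_a\|^2\le C\delta m_i(|i-j|+3)2^{-|i-j|}\|A\|_{\omega_j}^2.$$
All terms of (19) other than the $\Sigma_j$ themselves therefore contribute $O(\sqrt{\delta m_a})$ on $a$. The $\Sigma_j$ with $m_j/m_a\notin[1/R,R]$ contribute $O(\sqrt{m_a/R})$, by a geometric sum of the $\omega_j$. This proves (17).

Now expand (19) further, splitting $\alpha,\beta$ by length and $\mathcal T$ into its two parts. Each term is then part of a single $W_t(q_D^0)$. Exactly the terms coming from the $\Xi_j$ are cut at a row or column tile. Let $\eta_{D,D'}$ be the largest norm of a cut matrix of $q^0_{D'}|_a$ at position $D$ and a column tile. The same estimates, applied term by term, show that
$$\sum_{0<D<D'}\eta_{D,D'}\le C\sqrt{\delta m_a}.$$

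For $D<D'$, we have $1_{J_a}\alpha_D^*1_I\alpha_{D'}1_{J_a}=W_{D'-D}(f)$, where
$$f(\gamma')=\sum_{\gamma\text{ starting in }I}q^0_D(\gamma)\,q^0_{D'}(\gamma\gamma')$$
and both ends of $\gamma'$ lie in $J_a$. Hence $|f|^2\le n_a|I|\,\|q_D^0\|^2\eta_{D,D'}^2$. By invariance, this mass is shared equally among the $n_a$ final vertices. It follows that
$$\|W_{D'-D}(f)\|\le C\sqrt{|I|}\,\eta_{D,D'}.$$
Summing these terms and their adjoints, and using (15) for the terms $D=D'$, proves the first part of (18).

For the second part, let $b\in P_j$. Only paths whose second vertex belongs to $b$ survive multiplication by $u_b^*$. The norm is therefore at most $\sqrt{|I|}\sum_D\|\chi_jq_D^0\|\le C\sqrt{\delta m_a}$. ∎

From now on, let $R\to\infty$ sufficiently slowly as $\delta\to0$. The number of blocks $b\sim a$ is bounded in terms of $R$ and $K$, and all of them lie in the largest one. Applying (18) in that block makes the accumulated errors below $o_\delta(1)$.

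**Proposition B.3.** *If $\sigma\le1$, then for every block $a$,*
$$\|W(q)_a-w_a\tilde E_a\|\le\Big(\sqrt{\tfrac{1+\sigma^2}2}+o_\delta(1)\Big)\lambda_a.$$

*Proof.* By Lemmas A.1 and B.1, we may replace $q$ by $q^0$. We may also replace $w_a\tilde E_a$ by $\lambda_au_av_a^*$. Split each weight as $\lambda_b=\sqrt{m_b}+\sqrt{n_b}$. Then (17) writes the operator as $A_1+A_2^*+o_\delta(1)\lambda_a$, where
$$A_1=1_{I_a}\Big[\alpha+\sum_{b\sim a}\big(\mathbb 1_{b\ne a}\sqrt{m_b}\,u_b-1_{I_b}\alpha v_b\big)v_b^*\Big]1_{J_a}$$
and $A_2$ is its mirror. Expanding with (7) and (18) gives
$$A_1^*A_1=\sigma^2m_a1_{J_a}+\sum_{b\sim a}(\mathbb 1_{b\ne a}-\sigma^2)\,|I_a\cap I_b|\;1_{J_a}v_bv_b^*1_{J_a}+o_\delta(1)m_a.$$
The operators $1_{J_a}v_b$ have orthogonal ranges and squared norms $|J_a\cap J_b|/n_b$. The term $b=a$ is nonpositive. By (11), each other term has norm at most $(1-\sigma^2)m_a/2$. Thus
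$$\|A_1\|^2\le\Big(\frac{1+\sigma^2}2+o_\delta(1)\Big)m_a.$$
The same bound holds for $A_2$ with $n_a$ in place of $m_a$. ∎

## Appendix C. From Operators to Gaussian Matrices

In the Gaussian model, define $\widehat W(f)$ as follows. For each path of length $D$, project the entries of $g_{p_0p_1}\cdots g_{p_{D-1}p_D}$ onto the Hermite polynomials of degree $D$. Place the result in tile $(p_0,p_D)$, and sum with coefficients $f(\gamma)$.

We also use kernels $f(\gamma,\gamma')$ on pairs of paths, where $\gamma$ uses only row–rank edges and $\gamma'$ only column–rank edges. For these, put
$$W(f)=\sum f(\gamma,\gamma')\,W(\gamma)\otimes W(\gamma'),$$
and define $\widehat W(f)$ likewise. The quantity $h(f)$ is defined by fixing the length and one vertex of each path. As in (9), it bounds the norm of each pair of cuts.

Call a random matrix $A$ *admissible* if it is a sum of $k^{o(1)}$ products of matrices $\widehat W(f)$, all of single-path type or all of pair type. In each product, the number of factors and the total length must be $O(\log\Lambda)$, and each factor must have $h(f)\le\Lambda^{O(1)}$. Let $A^{\rm op}$ be the same expression with $W$ in place of $\widehat W$.

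**Lemma C.1.** *The isometries can be chosen so that the following hold.*

1. *For admissible $A$, we have $\|A\|\le(1+o(1))\|A^{\rm op}\|+k^{-1/2}$ with probability at least $1-e^{-10\Lambda}$.*
2. *If $A$ is admissible of single-path type and $A^{\rm op}=W(f)$, each column of $A-\widehat W(f)$ has $L^2$ norm at most $k^{-1+o(1)}$.*
3. *For single-path kernels $f,f'$ of length $O(\log\Lambda)$,*
$$\Big\|k^{-1}\langle\widehat W(f),\widehat W(f')\rangle-\sum_\gamma f(\gamma)f'(\gamma)\Big\|_{L^2}\le k^{-1+o(1)}|f||f'|.$$

*Proof.* Let $\mathcal F$ be the $L^2$ space of the Gaussian entries, graded by Hermite degree. Set $\nu=\lceil\Lambda^3\rceil$, so that $\nu^{O(\log\Lambda)}=k^{o(1)}$.

*The isometries.* For a directed edge $\xi$, let $\mathsf a_{\xi,ij}$ be differentiation in the standard Gaussian variable $\sqrt k(g_\xi)_{ij}$. On $\mathbb R^k\otimes\mathcal F$, define $\mathsf A_\xi=k^{-1/2}(\mathsf a^*_{\xi,ij})_{i,j}$. Multiplication by $g_\xi$ equals $\mathsf A_\xi+\mathsf A_{\bar\xi}^*$, where $\bar\xi$ is the reversed edge. The commutation relations give
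$$(\mathsf A_\xi^*\mathsf A_{\xi'})_{jj'}=\Big(\mathbb 1_{\xi=\xi'}+\frac1k\mathbb 1_{\bar\xi=\xi'}\Big)\mathbb 1_{j=j'}+\frac1k\sum_i\mathsf a^*_{\xi',ij'}\mathsf a_{\xi,ij}.$$
On vectors $\phi=(\phi_{\xi,j})$ of degree at most $\nu$, Cauchy–Schwarz bounds the quadratic form of the last term by
$$\frac1k\sum_{\xi,j}\sum_{\xi',i,j'}\|\mathsf a_{\xi',ij'}\phi_{\xi,j}\|^2\le\frac{2\nu}k\|\phi\|^2.$$
So the row $\mathsf A=(\mathsf A_\xi)_\xi$ satisfies $\|\mathsf A^*\mathsf A-1\|\le(2\nu+1)/k$ on these degrees.

Define the row $(\ell_\xi)_\xi$ to be $\mathsf A(\mathsf A^*\mathsf A)^{-1/2}$ on degrees at most $\nu$. On higher degrees, let it be any isometry into degrees above $\nu+1$. The $\ell_\xi$ are isometries with orthogonal ranges. On degrees at most $\nu$, they raise the degree by one, and their row differs from $\mathsf A$ by $O(\nu/k)$.

*Comparing $\widehat W$ and $W$.* Multiplication by $\widehat W(f_D)$ is a sum of $2^D$ terms. In each term, every edge is assigned $\mathsf a^*$ or $\mathsf a$, and all creation operators are placed on the left.

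If the first $t$ edges create and the rest annihilate, the term is $W_t(f_D)$ with $\mathsf A$ in place of $\ell$. It factors as a product of $t$ rows, the cut matrices, and a product of $D-t$ adjoint rows. Telescoping shows that it differs from $W_t(f_D)$ by $O(D\nu/k)h(f)$ on degrees at most $\nu-D$.

Any other term has norm at most $(2\nu)^{D/2}$ times the norm of its coefficient matrix. The rows of this matrix are indexed by the first scalar index and the created entries. Its columns are indexed by the last scalar index and the annihilated entries. At least three positions of the path now have their scalar index recorded on both sides, and the matrix is block diagonal in these indices. Each diagonal block has squared Frobenius norm at most
$$h(f)^2\,k^{-D}\,k^{D+1-3}=h(f)^2k^{-2}.$$
Hence $\widehat W(f)-W(f)$ has norm at most $k^{-1+o(1)}h(f)$ on degrees at most $\nu-D$.

For pairs of paths, carry out the construction separately for the entries of the $G_b$ and of the $H_b$. The argument is the same, with $D+2$ scalar indices of which at least four are shared. Telescoping products now gives
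$$\|A-A^{\rm op}\|\le k^{-1+o(1)}\quad\text{on degrees at most }\nu/2.\tag{21}$$

*Part 1.* Take $p=\lfloor\Lambda^2\rfloor$. The moment $\mathbb E\operatorname{tr}(A^\top A)^p$ is a sum of matrix elements between constant functions, and only degrees below $\nu/2$ occur. By (21), it is at most $e^{O(\Lambda)}(\|A^{\rm op}\|+k^{-1+o(1)})^{2p}$. Apply Markov's inequality.

*Part 2.* A column of $A$ is the image of a constant vector. Apply (21) to it. Then apply the comparison of $\widehat W$ and $W$ to the part of $f$ ending at that tile, whose $\ell^2$ norm is at most $\|A^{\rm op}\|\le k^{o(1)}$.

*Part 3.* By Cauchy–Schwarz, we may assume that the endpoints are fixed and $|f|=|f'|=1$. Apply part 2 to the $k\times k$ matrix $\widehat W(f)^\top\widehat W(f')$. The constant term of its kernel is $\sum_\gamma f(\gamma)f'(\gamma)$. The $i$th column of the remaining terms has the form $\sum_\xi\mathsf A_\xi\phi_{\xi,i}$, with $\sum_\xi\|\phi_{\xi,i}\|^2\le k^{o(1)}$. Their normalized trace is
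$$k^{-3/2}\sum_{\xi,i,j}\mathsf a^*_{\xi,ij}\phi_{\xi,i}(j),$$
whose norm is at most $\sqrt{2\nu}\,k^{-1+o(1)}$. ∎

In particular, with probability tending to one,
$$\|G_b^\top G_b-1\|+\|H_b^\top H_b-1\|\le C\sqrt\delta\qquad\text{for all }b.\tag{22}$$
We write $\|A\|_2=\|A\|_{\rm fro}/\sqrt{kMN}$. Parts 2 and 3 let us compute this norm and its inner product from kernels.

We also use the statistical dimension of a closed convex cone $\mathcal D\subseteq\mathbb R^n$. It is $\operatorname{sd}(\mathcal D)=\mathbb E\operatorname{dist}(g,\mathcal D^\circ)^2$, where $g$ is standard Gaussian and $\mathcal D^\circ$ is the polar cone. It satisfies $\operatorname{sd}(\mathcal D)+\operatorname{sd}(\mathcal D^\circ)=n$. By Gaussian concentration, its square root is within $O(1)$ of the median of that distance. By [9, Theorem I], a uniformly random subspace $\mathcal V$ satisfies
$$\operatorname{sd}(\mathcal D)+\dim\mathcal V\le n-\sqrt{8n\log(4/\eta)}\quad\Longrightarrow\quad\mathbb P(\mathcal D\cap\mathcal V\ne\{0\})\le\eta.\tag{23}$$
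Below, $n=k^2MN$ is the number of entries, and $g=\sqrt kZ$.

## Appendix D. Proofs of Proposition III.3 and Theorem III.1

We let $A\otimes A'$ act on a matrix $S$ as $ASA'^\top$.

*Proof of Proposition III.3.* Define $\mathcal A_b=(G_b^*\otimes1_{J_b},\,1_{I_b}\otimes H_b^*)$ and $\mathcal A=(\mathcal A_b)_b$. For $\xi=(\xi_b,\xi_b')_b$, put
$$\mathcal K^*\xi=\big((1\otimes H_b^*)\xi_b-(G_b^*\otimes1)\xi'_b\big)_b.$$

First work in the operator model, with $\|\xi\|=1$. Let $f=\sum_b(u_b\otimes1)\xi_b$ and $f'=\sum_b(1\otimes v_b)\xi'_b$. These lie in the ranges of $\mathsf L$ and $\mathsf R$, and $\|f\|^2+\|f'\|^2=1$. Lemma A.2 gives
$$\mathcal A^*\xi=(1+B^*)(f+f')+O(\sqrt\delta),\qquad\|\mathcal K^*\xi\|=\|\mathsf C(f-f')\|+O(\sqrt\delta),$$
$$\|f+f'\|^2+\|\mathsf C(f-f')\|^2\ge1-2^{-1/2}.$$
Since $\|B\|^2\le d+C\sqrt\delta\le1-\epsilon/2$, the operator $\mathcal M=\mathcal A\mathcal A^*+\mathcal K\mathcal K^*$ satisfies $1/C\le\mathcal M\le C$.

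The kernels of $\mathcal A$ and $\mathcal K$ have $h\le C$. Apply Lemma C.1 to $C-\mathcal M$. With probability tending to one, $\mathcal M\ge1/(2C)$ in the Gaussian model.

Given $A_b\in T_b$, write $A_b=G_b\xi_b+\xi_b'H_b^\top$. Adding an element of the range of $\mathcal K$ to $\xi$ changes no $A_b$, so we may assume $\mathcal K^*\xi=0$. Then
$$\Big\|\sum_bA_b\Big\|_{\rm fro}^2=\langle\xi,\mathcal M\xi\rangle\ge\frac{\|\xi\|^2}{2C}.$$
By (22), $\sum_b\|A_b\|_{\rm fro}^2\le C\|\xi\|^2$, which completes the proof. ∎

*Proof of Theorem III.1.* All statements about random matrices below hold with probability tending to one.

*An approximate certificate.* Let $\bar q$ be $q$ truncated at length $D_0$, and let $\widehat Q=\widehat W(\bar q)$. Lemma A.1 controls the truncation and shows that $\widehat Q_a/\lambda_a$ is admissible. By (22), $\|\tilde U_a-U_a\|+\|\tilde V_a-V_a\|\le2^{-D_0}$. Proposition B.3, Lemma C.1 and a union bound give
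$$\|\widehat Q_a-w_aE_a\|\le\Big(\sqrt{\tfrac{1+\sigma^2}2}+o_\delta(1)\Big)\lambda_a\quad\text{for all }a.\tag{24}$$
By (15) and Lemmas B.1 and C.1,
$$\|Z-c\sigma^{-2}\widehat Q\|_2^2=(1+o_\delta(1))\psi.\tag{25}$$

*Making it exact.* For a tuple of matrices $S=(S_0,(S_b)_b)$, define $F(S)$ by changing the bridges in $\widehat Q$. Replace $g_{xy}$ by $(S_0)_{xy}$, and replace $g_{x\kappa}g_{\kappa y}$ by
$$r_b^{-1/2}\sum_{\kappa'}g_{x\kappa}(S_b)_{\kappa\kappa'}g_{\kappa'y}.$$
The linear map $F$ depends only on the $G_b,H_b$. It equals $\widehat W(\bar q^{\otimes})$, where $f\mapsto f^\otimes$ is the isometry from crossing kernels to pair kernels given by this replacement. Also put $F_b(S)=w_br_b^{-1/2}\tilde U_bS_b\tilde V_b^\top$, whose kernel is $z_b^\otimes$.

The kernel $q^\otimes$ is invariant even when rank tiles are permuted independently on its two paths. Under this larger group, each pair of vertices has an orbit of size at least $\Lambda^{-6}MN/K$. Indeed, two rank tiles of scales $j\ge l$ have an orbit of size at least $r_jr_lMN/(m_ln_l)$. A pair with one rank tile of scale $j$ has an orbit of size at least $r_jMN/m_j$. A pair with none has an orbit of size $MN$. Hence
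$$h(q_D^\otimes)\le C\Lambda^3\,1.01^{-D}.$$

The replacement commutes with adding and deleting vertices at the two ends of a path. By (10) and (13), $\mathcal A_b(W(q^\otimes)-F_b)=0$ in the operator model. Consider the residual map
$$S\mapsto\big(\mathcal A_b(F-F_b)S\big)_b.$$
It is admissible, as one sees by grouping its terms by scale. In the operator model only the truncated tail contributes to it, so by Lemma C.1 its norm is at most $\Lambda^{-2}$. The same holds, up to a constant, when $\tilde U_b,\tilde V_b$ are replaced by $U_b,V_b$.

Proposition III.3 and (22) now give a linear map $F'$, depending only on the $G_b,H_b$, such that $\|F'\|\le C\Lambda^{-2}$ and
$$\mathcal P_{T_b}\big((F+F')(S)\big)_b=w_br_b^{-1/2}U_bS_bV_b^\top\qquad\text{for all }S\text{ and }b.$$

Take independent Haar orthogonal matrices $O_b$ of size $kr_b$, and set $S=(Z,(\sqrt{r_b}\,O_b)_b)$. Outside the bridge, $G_b$ enters $\widehat Q$ only through $G_bG_b^\top$. Hermite projection commutes with orthogonal substitutions. Thus $F(S)$ is $\widehat Q$ evaluated at $(G_bO_b,H_b,Z)$.

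These variables have the original law. We may therefore take the singular vectors of the signal to be $U_bO_b$ and $V_b$. Then (24) and (25) hold for $F(S)$.

The vector $\sqrt kS$ is independent of $F'$. It is subgaussian with an absolute constant, by concentration on the orthogonal group [19]. A net argument and a union bound give $\|F'(S)_a\|\le C\Lambda^{-2}\lambda_a$ for all $a$. Also $\|F'(S)\|_2\le C\Lambda^{-2}$. Since $\sigma$ is bounded away from $1$, the matrix $Q=(F+F')(S)$ satisfies (2) and (25).

*The measurements.* Let $\mathcal D$ be the closure of
$$\Big\{\sum_i\Delta_i:\ \sum_iw_i\partial_i(\Delta_i)\le0\Big\}.$$
This cone depends only on the singular vectors, which are independent of $Z$. By (3), $Q\in\mathcal D^\circ$. Hence (25) gives $\operatorname{sd}(\mathcal D)\le(1+o_\delta(1))\psi n$. By (23), $\ker\Phi\cap\mathcal D=\{0\}$.

A feasible direction with nonpositive derivative must therefore have $\sum_i\Delta_i=0$. By the strictness in (3), all its blocks lie in their tangent spaces. Proposition III.3 then shows that it is zero. ∎

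## Appendix E. Proof of Theorem III.2

Now $\sigma>1$. We represent nearly the same matrix in two ways: by tangent vectors, and by the leading singular components of its blocks. Their difference will decrease the norm at every scale.

Let $\bar q^0$ be $q^0$ truncated at length $D_0$. Put $Q=W(\bar q^0)$ and $\widehat Q=\widehat W(\bar q^0)$.

For a scale $j$, let $\mathcal J$ be the infinite Jacobi matrix with zero diagonal and off-diagonal entries
$$\sigma\sqrt{m_j},\ \sigma\sqrt{n_j},\ \sigma\sqrt{m_j},\ \sigma\sqrt{n_j},\ \dots$$
Write $\tau_t=(\mathcal J^{2t})_{00}$, suppressing $j$. The norm of $\mathcal J$ is $\sigma\lambda_j$, and its first basis vector is cyclic. Hence $\tau_{t+1}/\tau_t\to\sigma^2\lambda_j^2$. Only finitely many aspect ratios occur. We can thus fix $l$ and $\eta>0$, depending only on $K$ and $\epsilon$, such that
$$\lambda_j\sqrt{\tau_l/\tau_{l+1}}\le1-3\eta\qquad\text{for all }j.\tag{26}$$

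**Lemma E.1.** *For $b\in P_j$ and $t\le l+1$, the alternating product $\cdots Q_bQ_b^*Q_b$ of $t$ factors has a kernel of squared $\ell^2$ norm $(1+o_\delta(1))n_j\tau_t$. The kernel of*
$$\frac{\tau_1}{\tau_{l+1}}\sum_{b\in P_j}Q_b(Q_b^*Q_b)^l$$
*is $q^0+f_j+o_\delta(1)$ in the norm $\|\cdot\|$. Here $f_j$ is supported on paths with at least three bridges, and $|\langle f_i,f_j\rangle|\le C2^{-|i-j|/2}$.*

*Proof.* Work in the Fock model. Let $\phi_0$ be a trivial path in $J_b$, and define
$$\phi_{2t+1}=\frac{1_{I_b}\alpha\,\phi_{2t}}{\sigma\sqrt{m_b}},\qquad\phi_{2t+2}=\frac{1_{J_b}\beta\,\phi_{2t+1}}{\sigma\sqrt{n_b}}.$$
The paths in $\phi_t$ have $t$ bridges, so these vectors are orthogonal. By (18), their norms are $1+o_\delta(1)$ for bounded $t$.

For $a\sim b$, the second part of (18) and its mirror make $u_a^*\phi_{2t+1}$ and $v_a^*\phi_{2t}$ negligible. The first part reduces the remaining terms of $\Sigma_a\phi_{2t}$ and $\Sigma_a^*\phi_{2t+1}$ to vectors of the same kind. So the spikes can be dropped from (17). With $\phi_{-1}=0$, up to errors $o_\delta(1)\lambda_b$,
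$$Q_b\phi_{2t}=\sigma\sqrt{m_b}\,\phi_{2t+1}+\sigma\sqrt{n_b}\,\phi_{2t-1},\qquad Q_b^*\phi_{2t+1}=\sigma\sqrt{n_b}\,\phi_{2t+2}+\sigma\sqrt{m_b}\,\phi_{2t}.$$
This is the action of $\mathcal J$. Summing over the $n_j$ choices of $\phi_0$ proves the first claim.

In this approximation, $(\tau_1/\tau_{l+1})Q_b(Q_b^*Q_b)^l\phi_0$ has coefficient $\sigma\sqrt{m_b}$ on $\phi_1$. These terms sum to $q^0$. The terms in $\phi_3,\dots,\phi_{2l+1}$ have coefficients $O(\sqrt{m_b})$ and define $f_j$. In particular $\|f_j\|\le C$.

Let $i>j$, and let $\mathcal E$ be the set of paths with the following property: some column tile before the last bridge lies in the same scale-$j$ interval as the final vertex. The kernel $f_j$ is supported on $\mathcal E$.

Split $f_i$ according to the number $t$ and the lengths $D_1,\dots,D_t$ of its concatenated factors. Given the earlier factors, the last factor has the same squared mass for each of the $n_i$ possible final vertices. The fraction of squared mass in $\mathcal E$ is therefore at most $(D_1+\dots+D_t)n_j/n_i$. Summing with $\|q_D^0\|\le C\,1.01^{-D}$ gives $\|\mathbb 1_{\mathcal E}f_i\|\le C\sqrt{n_j/n_i}$. Cauchy–Schwarz finishes the proof. ∎

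*Proof of Theorem III.2.* We use parts 2 and 3 of Lemma C.1 to pass from kernels to random matrices. The errors are negative powers of $k$, while $\rho_j\ge\Lambda^{-3}$ and $L=O(\Lambda)$. By Markov's inequality, the estimates below hold at all scales at once with probability tending to one.

*The spectral part.* Define
$$Y_j=\frac{e_j}{\sigma^2}\,\frac{\tau_1}{\tau_{l+1}}\sum_{b\in P_j}\widehat Q_b(\widehat Q_b^\top\widehat Q_b)^l.$$
Cauchy–Schwarz bounds the sum of the $(2l+1)$th powers of the singular values by the geometric mean of the sums of the powers $2l$ and $2l+2$. Using Lemma E.1, $\tau_1=\sigma^2m_j$ and (26), we get
$$\|Y_j\|_{(j)}\le(1-3\eta+o_\delta(1))\,k|P_j|\lambda_jr_j.\tag{27}$$

*The tangent part.* For $\kappa$ in $b$, set $f_b^{\rm L}(\kappa,x,\dots,y)=m_b^{-1/2}\,\bar q^0|_b(x,\dots,y)$, and let $f_b^{\rm R}$ be its mirror. By Lemma A.1, both kernels have $h\le C\lambda_b$. Define
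$$A_b=\lambda_bG_bH_b^\top-G_b\widehat W(f_b^{\rm L})-\widehat W(f_b^{\rm R})H_b^\top\in T_b.$$
By (8), its kernel is $z_b^0-B_b\bar q^0-d_b\,\bar q^0|_b$. This kernel has $\ell^2$ norm $O(\lambda_b\sqrt{r_b})$. Its $\ell^2$ inner product with the kernel of $G_bH_b^*$ is $(1-d_b)\lambda_br_b$. By (22), $\|E_b-G_bH_b^\top\|_{\rm fro}\le C\sqrt{\delta kr_b}$. Therefore
$$\sum_{b\in P_j}\langle E_b,A_b\rangle=(1+o_\delta(1))\,k|P_j|\lambda_jr_j.$$

Put $\Delta_j=Y_j-\sum_{b\in P_j}A_b$. With (27), this gives
$$\partial_j(\Delta_j)\le-2\eta\,k|P_j|\lambda_jr_j=-2\eta\,kMN\,\frac{e_j}{\lambda_j}.\tag{28}$$

*The sum of the directions.* By (12), the kernel of $\sum_bA_b$ is $(1-d)q^0-c\zeta$, up to a truncation error $o(\Psi)$. By Lemma E.1 and (5), the kernel of $\Delta=\sum_j\Delta_j$ is thus
$$c\,(\zeta-c\sigma^{-2}q^0)+f+o_\delta(1)\Psi,\qquad f=\sigma^{-2}\sum_je_jf_j.\tag{29}$$
The kernel $f$ is orthogonal to $\zeta$, and $\|f\|^2\le C\sum_je_j^2\le C\delta\Psi$.

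*The case $\psi=1$.* Here $c=0$, so $\|\Delta\|_2=o_\delta(1)$. Replace $\Delta_j$ by $\Delta_j-(e_j/e)\Delta$. The new directions sum to zero. By Cauchy–Schwarz,
$$\|\Delta\|_{(j)}\le kMN\,\|\Delta\|_2/\sqrt{m_j}.$$
Since $e\ge1/2$, every derivative in (28) remains negative.

*The case $\psi<1$.* Let $\mathcal D$ be the open convex cone of sums $\sum_j\Delta_j'$ with $\partial_j(\Delta'_j)<0$ for all retained scales $j$. It does not depend on $Z$, and it contains $\Delta$. By (15), (29) and $c\ge1/C$,
$$\operatorname{dist}(g,\mathcal D^\circ)\ge\frac{\langle g,\Delta\rangle}{\|\Delta\|_{\rm fro}}=(1+o_\delta(1))\sqrt{\psi n}.$$
Hence $\operatorname{sd}(\mathcal D^\circ)\le n-(1-o_\delta(1))\psi n$. Our choice of $\psi$ gives $s\le(1-\epsilon/5)\psi n$. By (23), the row space of $\Phi$ meets $\mathcal D^\circ$ only at zero. The separation theorem then shows that $\ker\Phi$ meets $\mathcal D$.

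In both cases, there is a feasible direction with negative derivative at every retained scale. Set it to zero on the discarded scales. A sufficiently small step in this direction gives the required $(X_i')$. ∎
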